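# Student's Interval as a Simultaneous Confidence Band under an Arbitrary Error Covariance

Claude

*Autonomous unpublished manuscript*

For $m$ i.i.d. Gaussian curves with completely unknown covariance, we show that the largest pointwise Student half-width, used at every point, gives a simultaneous confidence band for the mean whenever the critical value satisfies $c^2\ge1.31(m-1)$. At the 95% level no correction for multiplicity is therefore needed for $m\le6$, while for $m\ge7$ the worst-case coverage is zero. For every $m$, and error probabilities below an absolute constant, Student's interval remains valid when absolute values are replaced by norms. For stationary mixing curves obeying a central limit theorem, six block means give asymptotic 95% bands for the regression function and its derivative, provided that the smoothing bias is negligible.

## 1. INTRODUCTION

Student's interval gives an exact confidence statement about a normal mean from a handful of observations of unknown variance. When the observations are curves, the unknown variance becomes an unknown covariance function, and the statement has to hold at all points at once. We ask how much of Student's solution survives in the model

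$$Y^{(j)}(x)=g(x)+e^{(j)}(x),\qquad E(e^{(j)}(x))=0,\qquad x\in[0,1],\quad 1\le j\le m. \tag{1.1}$$

Hart and Wehrly [12] studied this model with a smooth stationary correlation. Fraiman and Pérez Iribarren [11] set out to avoid assumptions on the correlation within a curve. They proved Gaussian limit theorems in $C[0,1]$ for estimates of $g$ and $g'$ built from mixing curves. Their limits depend on an unknown covariance, however, and their application has only six curves in each sample.

Later work supplies simultaneous bands in several ways. Degras [9] estimates the limiting law, and Dette, Kokot and Aue [10] resample dependent curves. Telschow and Schwartzman [18] and Liebl and Reimherr [16] use the geometry of smooth random fields. For rough curves see [4, 19], and for high-dimensional vectors see [7, 20]. Arlot, Blanchard and Roquain [1] obtain finite-sample validity under arbitrary correlation by adding remainder terms to a resampled threshold. In these constructions of bands the critical value is enlarged to account for the many points being covered.

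Our main result is that for few curves no enlargement is necessary. Let $s(x)$ be the sample standard deviation at $x$, and let $t_{m-1}$ be a Student variable. For i.i.d. Gaussian curves, whatever their covariance,

$$P\Big(\sqrt m\,\sup_x|\bar Y(x)-g(x)|>c\,\sup_x s(x)\Big)\le P(|t_{m-1}|>c)\qquad\text{if } c^2\ge1.31(m-1). \tag{1.2}$$

Thus the least favourable error process has rank one. If $c^2<m-1$, the left side can be arbitrarily close to one. Together these facts settle the 95% level for every $m$. The band is, sample by sample, the narrowest band of constant width that contains all the pointwise Student intervals.

We also prove that

$$P\Big(m\|\bar Y-g\|^2>\frac{c^2}{m-1}\sum_{j=1}^m\|Y^{(j)}-\bar Y\|^2\Big)\le P(|t_{m-1}|>c) \tag{1.3}$$

for i.i.d. Gaussian vectors in any separable Banach space, all $m\ge2$, and all $c$ above an absolute constant $c_0$.

The closest extremal results that we know are those of Székely and Bakirov [17], which contain the Hilbert space case of (1.3) in the limit $m=\infty$, and of Bakirov and Székely [2], on real observations with unequal variances. Ibragimov and Müller [13] applied the latter to block estimates from dependent data. We use (1.2) in the same way.

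Three questions remain open here. For $m\ge3$ we do not decide (1.2) in the range $m-1\le c^2<1.31(m-1)$. We do not compute $c_0$, and our proof would give a value too large for practical use. Finally, we do not know whether the factor 2 in Theorem 3.3(ii) can be removed at the usual levels.

Section 2 defines the bands. Section 3 has three parts. The first proves (1.2), the second proves (1.3) and gives a band valid for every $m$ and every level, and the third treats dependent, non-Gaussian curves observed on a grid. Section 4 returns to the example of [11]. A tail estimate is proved in the Appendix.

## 2. SOME CONFIDENCE BANDS FOR $g(x)$ AND $g'(x)$

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, $Z$ for a standard normal variable, and $\bar\Phi(y)=P(Z>y)$. The function $g$ is continuous. The finite-sample results use only the following assumption.

**H1.** The errors $e^{(1)},\dots,e^{(m)}$, $m\ge2$, are independent copies of a centered Gaussian process $e$ with continuous paths, not identically zero.

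Put $k=m-1$, $p_k(c)=P(|t_k|>c)$, $\Delta=\sqrt m\,\|\bar Y-g\|$, and

$$s_*^2=\sup_x\frac1k\sum_{j=1}^m(Y^{(j)}(x)-\bar Y(x))^2,\qquad S^2=\frac1k\sum_{j=1}^m\|Y^{(j)}-\bar Y\|^2 .$$

Clearly $s_*\le S$. The two Student bands are

$$\bar Y(x)\pm c\,s_*/\sqrt m \tag{2.1}$$

and $\bar Y(x)\pm c\,S/\sqrt m$.

We also consider two resampled bands. Let $w$ be uniform on $\{w\in\mathbb R^m:|w|=1,\ \sum_j w_j=0\}$, and let $\rho>0$ be such that $\rho^2$ has the $F_{k,k}$ law. Take $w$, $\rho$ and the data independent. Denote by $q_\alpha$ and $q_\alpha^+$ the $(1-\alpha)$-quantiles, conditional on the data, of

$$\rho\,\Big\|\sum_jw_jY^{(j)}\Big\|\qquad\text{and}\qquad\max(\rho,1/\rho)\,\Big\|\sum_jw_jY^{(j)}\Big\| .$$

The corresponding bands are $\bar Y\pm q_\alpha/\sqrt m$ and $\bar Y\pm q^+_\alpha/\sqrt m$.

**Remark 2.1.** (a) We have $\sqrt k\,s_*=\max_w\|\sum_jw_jY^{(j)}\|$, so all these statistics are defined by the norm alone. Every separable Banach space embeds isometrically in $C[0,1]$. The bounds proved under H1 therefore hold in any such space. This covers weighted supremum norms with a fixed weight, finite grids, and the $C^1$ norm for continuously differentiable curves.

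(b) The shape of the band must be fixed in advance. One cannot replace $s_*$ by $s(x)$ in (2.1), as independent values on a large grid show.

Suppose next that the curves are observed only at $0\le x_1<\dots<x_n<x_{n+1}=1$. As in [11], we use

$$g_{n,m}(x)=\sum_{i=1}^nw_{ni}(x)\bar Y(x_i),\qquad Dg_{n,m}(x)=\sum_{i=1}^nw_{ni}(x)\frac{\bar Y(x_{i+1})-\bar Y(x_i)}{x_{i+1}-x_i},$$

under the following assumptions.

**H2.** The sequence $\{e^{(j)}\}$ is strictly stationary and strongly mixing in $C[0,1]$, and $m^{-1/2}\sum_{j\le m}e^{(j)}$ converges weakly to a centered Gaussian process $\gamma$ that is not identically zero.

**H3.** The weights are nonnegative, $\sum_iw_{ni}(x)=1$, and $\sup_x\sum_{i:|x_i-x|>\delta}w_{ni}(x)\to0$ as $n\to\infty$ for each $\delta>0$.

Sufficient moment and mixing conditions for the weak convergence in H2 are given in [11, Theorem 3.8 and part (a) of its proof].

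For $m=6\ell$, compute $g_{n,\ell}$ separately on six consecutive blocks of $\ell$ curves, and let $\hat s(x)$ be the sample standard deviation of the six results. The block band is

$$g_{n,m}(x)\pm 2.571\,\sup_y\hat s(y)/\sqrt6 . \tag{2.2}$$

The band for $g'$ is formed in the same way from $Dg_{n,\ell}$.

## 3. COVERAGE RESULTS

Let $\mu$ be the uniform probability on the unit sphere of $\mathbb R^m$, and let $\kappa(r)$ be the measure of a cap of angular radius $r$. We use four known inequalities.

**(I1)** *Isodiametric inequality* (Schmidt; see [6]). A measurable subset of the sphere with angular diameter at most $2r<\pi$ has measure at most $\kappa(r)$.

**(I2)** *S-inequality* (Latała and Oleszkiewicz [15]). If $P(\|e\|\le q)=P(|Z|\le y)$, then $P(\|e\|\le\lambda q)\ge P(|Z|\le\lambda y)$ for $\lambda\ge1$. The distribution function of $\|e\|$ is continuous and strictly increasing on $[0,\infty)$. Hence $\|e\|$ has the law of $Q(|Z|)$, where $Q$ is increasing and $Q(y)/y$ is nonincreasing.

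**(I3)** *Geometric Brascamp–Lieb inequality* (Ball, Barthe; see [3]), in Gaussian form. Let $X_1,\dots,X_k$ be i.i.d. centered Gaussian vectors of finite dimension. Let $v_j\in\mathbb R^k$ be unit vectors and $\lambda_j>0$, with $\sum_j\lambda_jv_jv_j^{\top}=I$. Then, for measurable $f\ge0$,

$$E\prod_jf\Big(\sum_lv_{jl}X_l\Big)^{\lambda_j}\le (Ef(X_1))^k .$$

**(I4)** *Gaussian isoperimetry* (Sudakov and Tsirelson; Borell [5]). Let $M$ be the maximum of finitely many centered jointly Gaussian variables with variances at most $\sigma^2$. If $P(M>y)\le\bar\Phi(z)$, then $P(M>y+\sigma x)\le\bar\Phi(z+x)$ for all $x\ge0$.

### A. No Correction for Multiplicity

For a nonempty compact set $L=-L\subset\mathbb R^m$ and a unit vector $u$, define

$$h(u)=\max_{a\in L}\langle a,u\rangle,\qquad R(u)=\max_{a\in L}|a-\langle a,u\rangle u| .$$

These are the half-height and the radius of the smallest cylinder with axis $u$ that contains $L$. For $t\ge1$ let

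$$B_t=\{u:|u|=1,\ h(u)>tR(u)\},\qquad r=\arctan(1/t).$$

The set $B_t$ is open and symmetric, and $h>0$ on it. When $L=\{a,-a\}$ with $a\ne0$, it consists of two opposite caps of radius $r$. We shall show that no $L$ gives a larger measure when $t^2\ge1.31$.

**Lemma 3.1.** *If $u,v\in B_t$ form an angle $\theta\le\pi/2$, then $\theta<2r$. In particular, $B_t$ contains no orthogonal pair.*

**Proof.** Assume that $\theta>0$ and $h(u)\le h(v)$. Write $v=u\cos\theta+w\sin\theta$, with $w$ a unit vector orthogonal to $u$. Then

$$h(u)\le h(v)\le h(u)\cos\theta+R(u)\sin\theta<h(u)(\cos\theta+t^{-1}\sin\theta).$$

This gives $\tan(\theta/2)<1/t$. Finally, $2r\le\pi/2$. ∎

Lemma 3.1 bounds angles between lines, whereas (I1) concerns angles between vectors. To pass from one to the other we must orient the lines consistently. The next lemma controls the obstruction to doing so.

**Lemma 3.2.** *Suppose that $u_1,u_2,u_3\in B_t$ have negative pairwise inner products, with average $-b$. Then*

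$$t^2<1+\frac{2b^2}{1+b}.$$

**Proof.** Put $b_1=-\langle u_2,u_3\rangle$, $b_2=-\langle u_1,u_3\rangle$, $b_3=-\langle u_1,u_2\rangle$ and $h_i=h(u_i)$. Let $P_i$ be the orthogonal projection onto $u_i^\perp$, and define

$$\Omega=b_2P_2+b_3P_3,\qquad y=u_1-\frac{b_2u_2+b_3u_3}{1+b_1},\qquad K_1=1+\frac{2b_2b_3}{1+b_1}.$$

Define $K_2$ and $K_3$ by permuting the indices. Direct calculation gives

$$\langle y,u_1\rangle=K_1,\qquad\langle y,u_2\rangle=\langle y,u_3\rangle=-\frac{b_2+b_3}{1+b_1},$$

so that $\Omega y=(b_2+b_3)u_1$. The Cauchy–Schwarz inequality for the form $\Omega$ yields

$$(b_2+b_3)\langle a,u_1\rangle^2\le K_1\langle a,\Omega a\rangle .$$

Choose $a\in L$ with $\langle a,u_1\rangle=h_1$. Since $|P_ia|<h_i/t$,

$$t^2(b_2+b_3)h_1^2<K_1(b_2h_2^2+b_3h_3^2). \tag{3.1}$$

The same holds after permuting the indices.

Let $\pi_i=b_i/(3b)$ and $z_i=K_i/t^2$. Rearranging (3.1), and bounding a concave function of $z_i$ by its tangent at 1, we obtain

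$$\frac{b_ih_i^2}{\sum_jb_jh_j^2}<\frac{\pi_iz_i}{1-\pi_i+\pi_iz_i}\le\pi_i+\pi_i(1-\pi_i)(z_i-1).$$

Summing over $i$ gives $\sum_ib_i(3b-b_i)(K_i-t^2)>0$. After division by $2b_1b_2b_3$ this reads

$$(t^2-1)\sum_i\frac1{b_i}<\sum_i\frac{3b-b_i}{1+b_i}. \tag{3.2}$$

The numbers $d_i=b_i-b$ have sum zero. Therefore

$$\sum_i\frac1{b_i}=\frac3b+\sum_i\frac{d_i^2}{b^2b_i},\qquad
\sum_i\frac{3b-b_i}{1+b_i}=\frac{6b}{1+b}+\frac{1+3b}{(1+b)^2}\sum_i\frac{d_i^2}{1+b_i}.$$

As $1+3b\le2(1+b)$, a termwise comparison shows that the second sum is at most $2b^2/(1+b)$ times the first. The lemma follows from (3.2). ∎

**Proposition 3.1.** *If $t^2\ge1.31$, then $\mu(B_t)\le2\kappa(r)$ for every $L$. For $m=2$ this holds for all $t\ge1$.*

**Proof.** Write $B=B_t$, and assume that it is not empty.

If $m=2$, regard $B$ as a subset of $\mathbb R/\pi\mathbb Z$, of length $\lambda$. By Lemma 3.1 it is disjoint from $B+[2r,\pi-2r]$. The latter set is thus not the whole circle, and so has length at least $\lambda+\pi-4r$. Hence $\lambda\le2r$, which is the assertion.

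Let $m\ge3$. Call a triple in $B$ *odd* if the product of its three pairwise inner products is negative. By Lemma 3.1 this product is never zero.

Suppose first that there is no odd triple. Fix $v\in B$ and let $B_+=\{u\in B:\langle u,v\rangle>0\}$. Then $B=B_+\cup(-B_+)$, and any two points of $B_+$ have positive inner product. By Lemma 3.1 the diameter of $B_+$ is at most $2r$, and (I1) finishes this case.

Suppose now that there is an odd triple. By changing signs, any odd triple $u_1,u_2,u_3$ can be given three negative inner products. In the notation of Lemma 3.2,

$$0\le|u_1+u_2+u_3|^2=3-6b .$$

Thus $b\le1/2$, and Lemma 3.2 gives $t^2<4/3$. Moreover, $2b^2/(1+b)$ is increasing in $b$ and equals $200/651<0.31$ at $b=10/21$. So $b>10/21$, and

$$|u_1+u_2+u_3|^2<1/7. \tag{3.3}$$

Fix one triple $v_1,v_2,v_3\in B$ with negative inner products, and let $u\in B$. Two of the numbers $\langle u,v_i\rangle$ have the same sign, say those with indices $i$ and $j$. Then (3.3) applies to $\pm u,v_i,v_j$ for one choice of sign. Hence $u$ lies within distance $7^{-1/2}$ of the line spanned by $v_i+v_j$. It follows that $B$ is covered by three pairs of opposite caps of radius $r'$, where $\sin^2r'=1/7$.

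On the other hand, $\sin^2r=1/(1+t^2)>3/7$. The quantity $\kappa(\arcsin y)$ is proportional to $\int_0^yx^{k-1}(1-x^2)^{-1/2}dx$, so $y^{-k}\kappa(\arcsin y)$ increases with $y$. Since $k\ge2$,

$$\mu(B)\le6\kappa(r')\le6\cdot3^{-k/2}\kappa(r)\le2\kappa(r).\qquad∎$$

**Theorem 3.1.** *Assume H1, and let $c>0$.*

(i) *If $c^2\ge1.31\,k$, then $P(\Delta>cs_*)\le p_k(c)$. Equality holds for every error of rank one, $e(x)=Z\varphi(x)$.*

(ii) *If $c^2<k$, the supremum of $P(\Delta>cs_*)$ over the processes allowed by H1 is one.*

**Proof.** (i) Take

$$L=\{\pm(e^{(1)}(x),\dots,e^{(m)}(x)):x\in[0,1]\},\qquad u_0=m^{-1/2}(1,\dots,1). \tag{3.4}$$

Then $\Delta=h(u_0)$ and $\sqrt k\,s_*=R(u_0)$. The law of $L$ is invariant under orthogonal maps. We may therefore replace $u_0$ by a uniform unit vector independent of $L$. With $t=c/\sqrt k$, Proposition 3.1 gives

$$P(\Delta>cs_*)=E\,\mu(B_t)\le2\kappa(\arctan(1/t))=p_k(c).$$

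In rank one, $\Delta/s_*$ is the absolute value of the ordinary Student statistic.

(ii) An orthogonal transformation of the errors with first row $u_0$ produces independent copies $X_0,\dots,X_k$ of $e$ such that

$$\Delta=\|X_0\|,\qquad ks_*^2=\sup_x\sum_{l=1}^kX_l(x)^2 . \tag{3.5}$$

Take $e(x)=\langle G,\varphi(x)\rangle$, where $G$ is standard normal in $\mathbb R^d$ and $\varphi$ maps $[0,1]$ continuously onto the unit sphere of $\mathbb R^d$. Then $\Delta^2=|G_0|^2$, and $ks_*^2$ is the largest eigenvalue of the Gram matrix of $G_1,\dots,G_k$, where the $G_l$ are independent copies of $G$. Both quantities, divided by $d$, tend to one in probability as $d\to\infty$. Thus $\Delta/s_*\to\sqrt k>c$. ∎

**Corollary 3.1.** *Assume H1, and choose $c$ with $p_k(c)=0.05$. The infimum over all covariances of the simultaneous coverage of (2.1) is $0.95$ if $2\le m\le6$, and zero if $m\ge7$.*

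*For $m=6$ and every covariance, the expected width of (2.1) is less than $1.84$ times the width of the exact 95% band $\bar Y\pm q/\sqrt m$ computed from the true covariance.*

**Proof.** The critical value decreases with $k$. For $k=5$ it is $2.5705\ldots$, whose square exceeds $6.55$. For $k=6$ it is $2.4469\ldots$, whose square is less than 6. This proves the first assertion.

Let $k=5$, and let $v$ be uniform on the unit sphere of $\mathbb R^5$ and independent of the data. Then $\sum_lv_lX_l$ has the law of $e$. Evaluate it at a point attaining the supremum in (3.5). Since $Ev_1^{12}=1/65$, we get

$$E(\sqrt5\,s_*)^{12}\le65\,E\|e\|^{12}.$$

We have $q=Q(z)$ with $z=1.9599\ldots$, and (I2) gives $Q(y)\le q\max(1,y/z)$. Hence $E\|e\|^{12}\le q^{12}(1+10395/z^{12})$. It follows that $E(\sqrt5\,s_*)<1.598\,q$. As $c/\sqrt5<1.15$, we conclude that $E(cs_*)<1.84\,q$. ∎

**Remark 3.1.** Proposition 3.1 for all $t>1$ would imply Kalai's double cap conjecture (see [8]), which asserts that a measurable subset of the sphere without orthogonal pairs has measure at most $2\kappa(\pi/4)$. Indeed, it suffices to consider compact symmetric sets $A$ of this kind. Taking $L=A$ then gives $A\subset B_t$ for $t$ close to one.

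### B. An Arbitrary Number of Curves

Theorem 3.1(ii) shows that $s_*$ is too small when $m$ is large. We now use $S$ instead. In the next two lemmas the supremum is taken over a finite set of points, $T=\|e\|$, and the process is scaled so that $ET^2=1$. Let $V=\chi_k^2/k$ and $G(y)=P(Z^2>y)$.

**Lemma 3.3.** *For every $\lambda\ge0$, $E\exp(-\lambda S^2)\le E\exp(-\lambda V)$.*

**Proof.** By (I2), the difference $Q(y)^2-y^2$ is nonnegative up to some point $y_0$ and nonpositive afterwards. Its mean at $y=|Z|$ is zero. For a differentiable convex function $f$,

$$f(Q(y)^2)-f(y^2)\le f'(Q(y)^2)\,(Q(y)^2-y^2)\le f'(Q(y_0)^2)\,(Q(y)^2-y^2).$$

Hence $Ef(T^2)\le Ef(Z^2)$.

With $X_l$ as in (3.5), we have $Y^{(j)}-\bar Y=(k/m)^{1/2}\sum_{l=1}^kv_{jl}X_l$, where the $v_j$ are unit vectors and $(k/m)\sum_jv_jv_j^\top=I$. Apply (I3) with $\lambda_j=k/m$ to the function $\exp(-\lambda\|\cdot\|^2/k)$. This gives

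$$E\exp(-\lambda S^2)\le\big(E\exp(-\lambda T^2/k)\big)^k\le\big(E\exp(-\lambda Z^2/k)\big)^k=E\exp(-\lambda V).\qquad∎$$

**Lemma 3.4.** *Let $1-\delta$ be the largest standard deviation of a coordinate of $e$, so that $0\le\delta<1$. There is an absolute constant $C$ such that*

$$P(T^2>y)\le(1-\delta/2)\,G(y)+C\delta\,y^{-1}\exp(-y),\qquad y>0 .$$

The proof is in the Appendix. Both the gain and the loss in this bound are proportional to $\delta$, and this is what permits an exact comparison with rank one.

**Theorem 3.2.** *There is an absolute constant $c_0$ such that, under H1 and for every $m\ge2$,*

$$P(\Delta>cS)\le p_k(c)\qquad\text{whenever }c\ge\min\{c_0,\sqrt{1.31\,k}\}.$$

*Equality holds in rank one. In particular, if $\alpha\le2\bar\Phi(c_0)$ and $p_k(c)=\alpha$, then $\bar Y\pm cS/\sqrt m$ has coverage at least $1-\alpha$ for all $m$ and all covariances.*

**Proof.** If $c^2\ge1.31k$, use Theorem 3.1 and $S\ge s_*$. Assume then that $c\ge c_0\ge3$ and $c^2<1.31k$, so that $k\ge7$.

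Along increasing finite grids with dense union, the grid versions of $\Delta$ and $S$ converge to $\Delta$ and $S$. The event in question is defined by a strict inequality, so by Fatou's lemma it suffices to treat a finite grid. We may also assume that $ET^2=1$.

Both functions in Lemma 3.4 are positive mixtures of exponentials:

$$G(y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac y{2\sin^2\theta}\Big)d\theta,\qquad\frac{\exp(-y)}y=\int_1^\infty\exp(-\lambda y)\,d\lambda . \tag{3.6}$$

The variable $\Delta$ has the law of $T$ and is independent of $S$. Also $EG(c^2V)=p_k(c)$. Lemmas 3.3 and 3.4 therefore give

$$P(\Delta>cS)\le(1-\delta/2)\,p_k(c)+C\delta\,E\frac{\exp(-c^2V)}{c^2V}.$$

From the gamma density,

$$E\frac{\exp(-c^2V)}V=\frac{k+2c^2}{k-2}\,E\exp(-c^2V)\le6\,E\exp(-c^2V).$$

Restricting the first integral in (3.6) to $[\pi/4,\pi/2]$ shows that $\exp(-y)\le2G(y)$. Consequently

$$P(\Delta>cS)\le p_k(c)\big(1-\delta/2+12C\delta/c^2\big),$$

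and $c_0=\max(3,\sqrt{24C})$ suffices.

In rank one, $S=s_*$, which gives equality. For the last assertion, $G$ is convex, so $p_k(c)\ge2\bar\Phi(c)$. Hence $p_k(c)\le2\bar\Phi(c_0)$ forces $c\ge c_0$. ∎

For the remaining combinations of $m$ and $\alpha$ one can use the resampled bands. The following complement combines rotation tests [14] with the triangle inequality, which is used in a similar way for sign changes in [1].

**Theorem 3.3.** *Assume H1, and let $0<\alpha<1$.*

(i) *$P(\Delta>q_\alpha^+)\le\alpha$.*

(ii) *$P(\Delta>q_\alpha)\le2\alpha$. The bound improves to $\alpha$ if the solution of $p_k(c)=\alpha$ satisfies $c^2\ge1.31k$.*

(iii) *For a fixed process $e$, both $q_\alpha$ and $q_\alpha^+$ converge in probability, as $m\to\infty$, to the $(1-\alpha)$-quantile of $\|e\|$.*

**Proof.** (i) Fix $L$ and a unit vector $u$. A uniform unit vector can be written as $v=u\cos\theta+w\sin\theta$, where $w$ is uniform on the unit sphere of $u^\perp$ and independent of $\theta$. The variable $\rho=\cot(\theta/2)$ satisfies $\rho^2\sim F_{k,k}$, and

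$$\frac{\sin\theta}{1-|\cos\theta|}=\max(\rho,1/\rho).$$

Let $q^+(u)$ be the $(1-\alpha)$-quantile of $\max(\rho,1/\rho)h(w)$. Since $h(v)\le|\cos\theta|\,h(u)+\sin\theta\,h(w)$, the inequality $h(v)\ge h(u)$ implies $\max(\rho,1/\rho)h(w)\ge h(u)$. Thus $h(u)>q^+(u)$ implies $\mu\{v:h(v)\ge h(u)\}\le\alpha$. The set of $u$ with this last property has measure at most $\alpha$. Now take $L$ from (3.4), note that $q^+(u_0)=q^+_\alpha$, and use orthogonal invariance.

(ii) The variables $\rho$ and $1/\rho$ have the same law, so $q^+_{2\alpha}\le q_\alpha$ for $\alpha<1/2$. This and (i) give the first claim. At a point $x$ with $s(x)=s_*$, the conditional law of $\rho\sum_jw_jY^{(j)}(x)$ is that of $s_*t_k$. Hence $q_\alpha\ge cs_*$, and Theorem 3.1 applies.

(iii) Let $w'$ be an independent copy of $w$. Given $(w,w')$, the processes $\sum_jw_jY^{(j)}$ and $\sum_jw'_jY^{(j)}$ are jointly Gaussian copies of $e$, with correlation $\langle w,w'\rangle$, which tends to zero in probability. So the pair converges in law to two independent copies of $e$. At each point, the conditional distribution function of $\|\sum_jw_jY^{(j)}\|$ given the data therefore has mean equal to that of $\|e\|$ and variance tending to zero. Since $\rho\to1$ in probability and the limiting distribution function is continuous and strictly increasing, the quantiles converge. ∎

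### C. Dependent Curves Observed on a Grid

Normality and independence can be dispensed with when the number of curves is large. Let $m=6\ell\to\infty$ and $n=n(m)\to\infty$.

**Theorem 3.4.** (i) *Assume H2, H3, and $\sqrt m\,\|Eg_{n,m}-g\|\to0$. Then the probability that (2.2) contains $g$ on all of $[0,1]$ has lower limit at least $0.95$.*

(ii) *Assume that the curves and $g$ are continuously differentiable, and that the derivatives of the errors satisfy H2. Assume also H3, $\max_i(x_{i+1}-x_i)\to0$, and $\sqrt m\,\|E\,Dg_{n,m}-g'\|\to0$. Then the corresponding band for $g'$ has the same property.*

**Proof.** (i) Let $U_i$ be $\ell^{-1/2}$ times the sum of the errors in block $i$. Each $U_i$ converges weakly to $\gamma$, so $(U_1,\dots,U_6)$ is tight.

Deleting the last $N$ terms of each block, with $N$ fixed, changes this vector by $o_P(1)$. For the shortened sums, the probability of a product of six sets differs from the product of their probabilities by at most five times the mixing coefficient at lag $N$. Letting $N\to\infty$ shows that $(U_1,\dots,U_6)$ converges to six independent copies of $\gamma$.

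Put $A_nf=\sum_iw_{ni}(\cdot)f(x_i)$. By H3, $\|A_nf\|\le\|f\|$ and $\|A_nf-f\|\to0$ for every continuous $f$. This convergence is therefore uniform on compact subsets of $C[0,1]$. By tightness and the bias condition, $\sqrt\ell$ times the error of the $i$th block estimate equals $U_i+o_P(1)$ in supremum norm.

Let $\Delta$ and $s_*$ now refer to six independent copies of $\gamma$. The portmanteau theorem bounds the upper limit of the noncoverage probability by $P(\Delta\ge2.571\,s_*)$. Since $s_*>0$ almost surely and $2.571$ exceeds the exact critical value, Corollary 3.1 bounds this probability by $0.05$.

(ii) Apply the same argument to the derivatives, with

$$A_nf=\sum_iw_{ni}(\cdot)\,\frac1{x_{i+1}-x_i}\int_{x_i}^{x_{i+1}}f(y)\,dy .\qquad∎$$

**Remark 3.2.** The weights need not be continuous, so nearest neighbor weights are included. For Lipschitz $g$, the bias condition in (i) follows from $m\sup_x\sum_iw_{ni}(x)(x_i-x)^2\to0$. The Student critical value cannot be lowered, as independent errors of rank one show.

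## 4. THE SALINITY EXAMPLE

In [11], monthly salinity curves of the Río de la Plata are compared for the periods 1955–1960 and 1981–1986. We describe what the present results give for that design, without reanalysing the measurements.

Suppose that the twelve annual curves are independent and Gaussian, with a common law within each period. The covariances of the two periods are arbitrary and may differ. Pair the years in order, and let $D^{(1)},\dots,D^{(6)}$ be the differences. By Corollary 3.1,

$$\bar D(x)\pm1.05\,\max_y s_D(y)$$

covers the difference of the two mean curves in all months simultaneously, with probability at least $0.95$. Here $1.05$ is $2.571/\sqrt6$ rounded upward. The same formula, applied to smoothed curves or to their increments, covers the smoothed mean difference or its increments.

A Bonferroni correction for twelve months requires a critical value above $4.77$. The band above is narrower than the Bonferroni band in every month whose sample standard deviation is at least 54% of the largest one. Its critical value would be unchanged for daily or continuous records.

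## APPENDIX

We prove Lemma 3.4. Put $\sigma=1-\delta$, and let $\xi$ be a coordinate of $e$ with variance $\sigma^2$. Gaussian regression on $\xi$ gives

$$e=\xi a+W,$$

where $W$ is independent of $\xi$ and $\|a\|=1$. At the chosen coordinate $a=1$ and $W=0$. Thus $\|xa+W\|\ge|x|$ for every real $x$.

(a) *For each $t_1>0$ there is a constant $C(t_1)$ such that*

$$P(|\xi|\le t<T)\le C(t_1)\,\delta/t^2,\qquad0<t\le t_1 . \tag{A.1}$$

If $\delta\ge1/2$, this follows from Chebyshev's inequality. Suppose that $\delta<1/2$. Let $x_0$ be the infimum of the $x\in[0,t]$ with $\|xa+W\|>t$, and set $x_0=t$ if there is no such $x$. The variable $D=t-x_0$ depends only on $W$. The density of $\xi$ is at most one, so

$$P(0\le\xi\le t<T)\le ED .$$

If $D>0$, then $\|x_0a+W\|\ge t$. For $0\le x\le t/4$ it follows that

$$\|xa+W\|\ge t-|x-x_0|\ge x+D/2 .$$

Thus $T^2-\xi^2\ge\xi D$ on $\{0\le\xi\le t/4\}$, and this is also true when $D=0$. Hence

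$$2\delta\ge1-\sigma^2=E(T^2-\xi^2)\ge ED\cdot E\big(\xi\,1_{\{0\le\xi\le t/4\}}\big).$$

The last factor is at least $t^2$ times a positive constant depending only on $t_1$. By the symmetry of $e$, this proves (A.1).

(b) *There is an absolute constant $A\ge\sqrt2$ such that*

$$P(T>t)\le2\bar\Phi\big((t-A\delta)/\sigma\big),\qquad t\ge A . \tag{A.2}$$

Let $M=\max_i\epsilon_ie_i$, where $\epsilon_i=1$ if $a_i\ge0$ and $\epsilon_i=-1$ otherwise. By symmetry, $P(T>t)\le2P(M>t)$.

For fixed $W$, the variable $M$ is nondecreasing in $\xi$. Since $P(\xi<-1)\le P(|\xi|\le1)$, this gives

$$P(M>1,\ \xi<-1)\le P(M>1,\ |\xi|\le1).$$

As $M\le T$, (A.1) yields

$$P(M>1)\le\bar\Phi(1/\sigma)+2C(1)\delta .$$

For $\delta$ at most a small absolute constant $\delta_0$, the right side is at most $\bar\Phi((1-A\delta)/\sigma)$, with $A$ absolute. Then (I4), applied to $M$, gives (A.2).

For $\delta>\delta_0$, use $P(T>\sqrt2)\le1/2$. By (I4), $P(T>t)\le\bar\Phi((t-\sqrt2)/\sigma)$ for $t\ge\sqrt2$. It remains to enlarge $A$ so that $A\delta_0\ge\sqrt2$.

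(c) If $t\ge A+1$, then $(t-A\delta)/\sigma\ge t+\delta$. Also

$$\bar\Phi(t+\delta)\le\exp(-\delta)\,\bar\Phi(t)\le(1-\delta/2)\,\bar\Phi(t).$$

So (A.2) gives $P(T>t)\le(1-\delta/2)G(t^2)$.

If $0<t<A+1$, then (A.1) gives

$$P(T>t)\le G(t^2)+C(A+1)\,\delta/t^2\le(1-\delta/2)\,G(t^2)+C\delta\,t^{-2}\exp(-t^2)$$

for an absolute constant $C$. Taking $y=t^2$ completes the proof. ∎
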